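\documentclass{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assmp}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\dcf}{\texttt{DDC-Feedback}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{\textbf{Round Complexity of Goldstein Stationarity in Distributed Difference of Convex Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we ask how many communication rounds a directed network needs to find a $(\delta,\ep)$-Goldstein stationary point of the average of local objectives $f_i-g_i$ on $\Rr^p$. The functions $f_i$ and $g_i$ are convex with Lipschitz constants $G\ge H$ respectively, and the initial optimality gap is at most $\Delta$. For $\ep\le\min\{H,\Delta/\delta\}$ we give an algorithm that uses $O\big(G\sqrt H\Delta\,\delta^{-1}\ep^{-5/2}\log^{3/2}(2pG/\ep)\big)$ network averages. The known rate for general Lipschitz objectives is $\delta^{-1}\ep^{-3}$. We then show that the exponent $5/2$ is optimal in high dimension. Every randomized algorithm with local value, subgradient and proximal oracles needs $\Omega\big(\frac{\Delta}{\delta\ep}\min\{G\sqrt H\ep^{-3/2}\log p,\;G^2\ep^{-2}\}\big)$ rounds, even with two agents and unrestricted messages. The lower bound requires $\ep$ to be below a small multiple of $\min\{\Delta/\delta,H^2\delta/\Delta\}$, and $p$ to exceed a polynomial in $G/\ep$ and the logarithm of the oracle budget. It also shows that the dimension cannot be removed from the faster rate: the best dimension-free rate is $\delta^{-1}\ep^{-3}$.\\[1ex]
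\textit{keywords}: Distributed optimization, difference-of-convex (DC) functions, Goldstein stationarity, communication complexity, lower bounds, directed graphs.
\end{abstract}

\section{Introduction}
In many networked systems an exchange of messages costs far more than a local computation. It is then important to know how much communication the agents can save by exploiting the structure of their own objectives. We study this question for the problem
\begin{align}\label{eq:prob}
\textstyle \min_{x\in\Rr^p}\ F(x)=\frac1n\sum_{i=1}^n\big(f_i(x)-g_i(x)\big),
\end{align}
where the convex and possibly nonsmooth functions $f_i,g_i$ are accessible only to agent $i$, and the $n\ge2$ agents communicate over a strongly connected directed graph.

Khatana and Salapaka \cite{ks} proposed the \texttt{DDC-Consensus} algorithm for \eqref{eq:prob}. It replaces every $f_i$ and $g_i$ by its Moreau envelope, following \cite{sun}, and alternates gradient steps with consensus. They state that $O(\ep^{-2})$ iterations give an approximate \emph{critical} point, where criticality means that the subdifferentials of $\sum_if_i$ and $\sum_ig_i$ intersect. This notion depends on the decomposition: the origin is critical for the linear function $(|x|+x)-|x|$. We determine the price of a guarantee that refers to $F$ alone. Our criterion is $(\delta,\ep)$-Goldstein stationarity \cite{goldstein,zhang}. Limits of such points as $\delta,\ep\to0$ are Clarke stationary, and therefore critical for every decomposition.

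Round complexity is well understood for nonsmooth convex objectives. With $g_i=0$, local computation reduces the number of rounds for accuracy $\ep$ from order $\ep^{-2}$ to order $\ep^{-1}$, and no further \cite{as,scaman}; see \cite{ws} for proximal oracles. Articles \cite{sahinoglu,chen,wan} treat general Lipschitz objectives with stochastic gradients. The strongest guarantee among them \cite{wan} is of order $\delta^{-1}\ep^{-3}$ rounds, up to network and logarithmic factors. These methods do not use a difference-of-convex (DC) structure.

In the centralized setting, $O(\delta^{-1}\ep^{-3})$ gradients suffice \cite{zhang,cmo}, and \cite{kl} gives a deterministic method that covers DC functions. The lower bounds closest to ours are recent. Kornowski \cite{kornowski} proves that zero-respecting methods need $\Omega(\delta^{-1}\ep^{-3})$ gradients, and Li and Pan \cite{lipan} prove an $\Omega(\ep^{-4})$ bound for weakly convex functions. Both count individual first-order queries. They do not bound the rounds of agents that solve proximal subproblems or make many queries between messages.

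To state our results, let $f_i$ be $G$-Lipschitz, let $g_i$ be $H$-Lipschitz with $H\le G$, let $F(0)-\inf F\le\Delta$, and put
\begin{align}\label{eq:N}
\mathcal N(\ell):=\frac{\Delta}{\delta\ep}\min\Big\{\frac{G\sqrt H}{\ep^{3/2}}\,\ell,\ \frac{G^2}{\ep^2}\Big\}.
\end{align}
Let $\D$ be the diameter of the graph and $\D_0\ge 1$ its separation (Definition~\ref{def:graph}). This article makes three contributions.\\[0.3ex]
\textbf{i)} For $\ep\le\min\{H,\Delta/\delta\}$, we find a $(\delta,\ep)$-Goldstein stationary point in $O(\D\,\mathcal N(\log^{3/2}(2pG/\ep)))$ rounds, using polynomially many local gradients (Theorem~\ref{thm:upper}).\\[0.3ex]
\textbf{ii)} Every randomized algorithm whose agents make at most $Q$ oracle calls between rounds needs $\Omega(\D_0\,\mathcal N(\log p))$ rounds, provided that $\ep\le10^{-5}\min\{\Delta/\delta,H^2\delta/\Delta\}$ and $p\ge(G/\ep)^{60}\log^2(nQ)$ (Theorem~\ref{thm:lower}). When $\D_0$ has the order of $\D$, the two bounds differ by a factor $O(\sqrt{\log p})$.\\[0.3ex]
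\textbf{iii)} Under the conditions in ii), the lower bound becomes $\Omega(\D_0G^2\Delta\delta^{-1}\ep^{-3})$ once $\log p\ge G/\sqrt{H\ep}$. So DC structure saves a power of $\ep$ in polynomial dimension, but no such saving holds uniformly in the dimension.\\[0.3ex]
With a single tolerance $\delta=\ep$ as in \cite{ks}, the optimal rate is thus $\ep^{-7/2}$, up to logarithms, in large polynomial dimension, and $\ep^{-4}$ in unrestricted dimension. To our knowledge, both the faster rate and the round lower bounds are new. The lower bounds also apply to finding a point within $\delta$ of one that has a Clarke subgradient of norm at most $\ep$. We make no claim about the complexity of approximate criticality.

Section~\ref{sec:defn} fixes the model. Section~\ref{sec:method} develops the \dcf{} algorithm, and Section~\ref{sec:conv} analyzes it. Section~\ref{sec:lower} proves the lower bound and does not use the algorithm. Section~\ref{sec:concl} concludes.

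\subsection{Definitions and Notations}\label{sec:defn}
\begin{definition}\label{def:graph}(Diameter and Separation)
The diameter $\D$ is the largest directed distance between two agents. The separation $\D_0$ is the largest integer for which there are disjoint sets $\V_0,\V_1$, each of at least $n/4$ agents, such that every directed path from either set to the other has at least $\D_0$ edges.
\end{definition}
\noindent Always $1\le\D_0\le\D$. The two have the same order on complete graphs, paths, grids and directed cycles.

\begin{definition}(Goldstein Stationary Point)
Let $\partial F$ be the Clarke subdifferential and let $\partial_\delta F(x)$ be the convex hull of $\bigcup_{\|y-x\|\le\delta}\partial F(y)$. The point $x$ is $(\delta,\ep)$-stationary if $\partial_\delta F(x)$ contains a vector of norm at most $\ep$.
\end{definition}

\begin{definition}(Local Oracle)
For convex $\varphi$ and $\mu>0$, let $M_{\mu\varphi}(y)$ and $\prox_{\mu\varphi}(y)$ be the minimum and the minimizer of $\varphi+\frac1{2\mu}\|\cdot-y\|^2$. Put $\prox_{0\varphi}(y)=y$. In one call, agent $i$ chooses $\varphi\in\{f_i,g_i\}$, $y\in\Rr^p$ and $\mu\ge0$. It receives $y^+=\prox_{\mu\varphi}(y)$, $\varphi(y^+)$ and $\partial\varphi(y^+)$.
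\end{definition}

\begin{definition}($(T,Q)$-Algorithm)
The algorithm has $T$ rounds, in each of which an arbitrary message may be sent along every edge. Period $m\in\{0,\dots,T\}$ is the time after $m$ rounds. In each period, each agent makes at most $Q\ge1$ adaptive oracle calls. At the end a designated agent outputs a point. An agent's decisions are measurable functions of the graph, the problem constants, a shared random seed, and the answers and messages it has received.
\end{definition}

\noindent The norm $\|\cdot\|$ is Euclidean, $(\cdot)_+$ is the coordinatewise positive part, and logarithms are natural. The symbols $O$ and $\Omega$ hide absolute constants unless stated otherwise.

\section{Proposed Methodology}\label{sec:method}
\noindent All our results concern the following class.
\begin{assmp}\label{ass}
1. Each $f_i:\Rr^p\to\Rr$ is convex and $G$-Lipschitz.\\
2. Each $g_i:\Rr^p\to\Rr$ is convex and $H$-Lipschitz, $H\le G$.\\
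3. $F(0)-\inf F\le\Delta$.
\end{assmp}
\noindent An \emph{average} is the operation that gives every agent the mean of $n$ local vectors. Summing along a shortest-path tree into a root and broadcasting the result takes at most $2\D$ rounds, with one vector per message.

\subsection{Approach Roadmap and Supporting Results}
Termwise Moreau smoothing with a fixed parameter does not preserve stationary points when $n\ge2$. Take $f_1(x)=2|x|$, $f_2(x)=x$ and $g_1=g_2=0$ on $\Rr$. The only stationary point of $\frac12(M_{\mu f_1}+M_{\mu f_2})$ is $-\mu$. The two proximal points there are $0$ and $-2\mu$, and at their mean $F'(-\mu)=-\frac12$. Hence Lemma~2 of \cite{ks}, which carries the correspondence of \cite{sun} over to sums, does not hold as stated. Neither does the claim about limit points in Theorem~3 of \cite{ks}. We use Moreau envelopes only inside a convex subroutine.

Our surrogates are instead linear in the local functions. Put $R=\delta/4$ and $r=\delta\ep/(4G)$, where $\ep\le H$. For Lipschitz $\varphi$, let $\widehat\varphi(x)=\mathbb E\,\varphi(x+r\theta)$, with $\theta$ uniform in the unit ball \cite{dbw}. Given a center $x$, define
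\begin{align*}
\overline\varphi(d)&:=\textstyle\int_0^1 s^{-1}\big(\widehat\varphi(x+sd)-\widehat\varphi(x)\big)\,ds,\\
\chi(d)&:=\textstyle 4G\int_0^{\|d\|}\min\{1,(s/R-1)_+\}\,ds,
\end{align*}
and set $\ff_i=\overline f_i+\chi$, $\ff=\frac1n\sum_i\ff_i$ and $\sg=\frac1n\sum_i\overline g_i$. Thus $\ff-\sg=\overline F+\chi$. The gradient of $\overline F$ is the segment average used in \cite{zhang,cmo}. Writing it as a gradient lets us keep the DC structure.

\begin{lemma}\label{lem:surr}(Properties of the surrogates) Under Assumption~\ref{ass}:\\
1. $\ff_i$ is convex and $5G$-Lipschitz, and $\nabla\ff_i$ is Lipschitz with constant $L=pG/r+4G/R$. The function $\sg$ is convex, differentiable and $H$-Lipschitz.\\
2. One oracle call gives an unbiased estimate of $\nabla\ff_i(d)$ or of $\nabla\overline g_i(d)$, of norm at most $5G$.\\
3. $\langle\nabla\overline F(d),d\rangle=\widehat F(x+d)-\widehat F(x)$.\\
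4. $\nabla\overline F(d)\in\partial_\delta F(x)$ whenever $\|d\|\le2R$.\\
5. $\widehat F(0)-\inf\widehat F\le\Delta+\delta\ep/2$.
\end{lemma}
\begin{proof}
Both smoothings preserve convexity and Lipschitz constants. We have $\nabla\overline\varphi(d)=\mathbb E\,\nabla\varphi(x+sd+r\theta)$, with $s$ uniform in $[0,1]$. This gives claims 2--4. By the divergence theorem, $\nabla\widehat f_i(x)=\frac pr\mathbb E[f_i(x+r\theta')\theta']$, with $\theta'$ uniform on the unit sphere. So $\nabla\widehat f_i$ and $\nabla\overline f_i$ are $pG/r$-Lipschitz. Also $\chi$ is convex and $4G$-Lipschitz with a $4G/R$-Lipschitz gradient, which gives claim 1. Claim 5 follows from $\widehat F\ge\inf F$ and $\widehat F(0)\le F(0)+2Gr$.
\end{proof}

\subsection{Proposed \dcf{} Algorithm}
The algorithm works in epochs. Each epoch either certifies its center or decreases $\widehat F$. It runs the proximal DC algorithm on $\ff-\sg$, which is a Bregman proximal point method \cite{ffs}. Communication is saved by solving each convex subproblem only to gradient norm of order $\sqrt{H\ep}$, rather than $\ep$. The residual is added to the next subproblem, as in error feedback for compressed gradients \cite{stich}. Set
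\begin{align*}
\alpha=\frac HR,\quad \rho=\frac{\sqrt{H\ep}}8,\quad \zeta=\frac\ep{100},\quad I=\Big\lceil\frac{40H}\ep\Big\rceil .
\end{align*}
Let $a^{(k)}$ and $b^{(k)}$ be estimates of $\nabla\ff(d^{(k)})$ and $\nabla\sg(d^{(k)})$ with error at most $\zeta$. Each costs one average. Starting from $d^{(0)}=e^{(0)}=0$, the updates are
\begin{align}
\Psi_k(d)&=\ff(d)-\langle b^{(k-1)}-e^{(k-1)},d\rangle\nonumber\\
&\qquad+\tfrac\alpha2\|d-d^{(k-1)}\|^2,\nonumber\\
d^{(k)}&:\quad\|\nabla\Psi_k(d^{(k)})\|\le\rho,\label{eq:step}\\
e^{(k)}&=e^{(k-1)}+a^{(k)}-b^{(k-1)}+\alpha(d^{(k)}-d^{(k-1)}).\label{eq:fb}
\end{align}
Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[h]
\small
$x\leftarrow0$\;
\For{at most $8\Delta/(\delta\ep)+5$ epochs}{
form the surrogates at $x$; $d^{(0)}=e^{(0)}=0$; compute $b^{(0)}$\;
\For{$k=1,\dots,I$}{
obtain $d^{(k)}$ in \eqref{eq:step} from the $\rho$-gradient protocol\;
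compute $a^{(k)}$, $b^{(k)}$, and $e^{(k)}$ by \eqref{eq:fb}\;
$\xi^{(k)}\leftarrow a^{(k)}-b^{(k)}-\nabla\chi(d^{(k)})$\;}
\lIf{$\|\frac1I\sum_k\xi^{(k)}\|\le0.9\ep$}{\Return $x$}
$x\leftarrow x+d^{(k)}$ for a $k$ minimizing $\langle\xi^{(k)},d^{(k)}\rangle$\;}
\Return $x$\;
\caption{\dcf}\label{alg}
\end{algorithm}

\subsection{Finite-time $\rho$-gradient Protocol}
We first compute proximal points of $\ff$ by smoothing and acceleration \cite{nesterov}. We use the following case of \cite[Prop.~2]{slb}. Let $\psi$ be convex with an $L'$-Lipschitz gradient and minimizer $x^*$. Then $m$ accelerated gradient steps from $x_0$, with gradient errors at most $\zeta'$, give
\begin{align}\label{eq:agd}
\psi(x_m)-\psi(x^*)\le\tfrac{2L'}{(m+1)^2}\big(\|x_0-x^*\|+\tfrac{m(m+1)\zeta'}{L'}\big)^2 .
\end{align}

\begin{proposition}\label{prop:prox}
Let $\nu>0$, $y\in\Rr^p$ and $0<\kappa\le G$. Suppose that agent $i$ can evaluate $\nabla M_{\mu\ff_i}$ with error at most $\kappa/500$, for any $\mu>0$. Then $O(G/\kappa)$ averages give a point within $\nu\kappa$ of $\prox_{\nu\ff}(y)$.
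\end{proposition}
\begin{proof}
Let $x^*$ minimize $\psi=\ff+\frac1{2\nu}\|\cdot-y\|^2$, and put $\sigma_l=5G\nu2^{-l}$. The point $y$ is within $\sigma_0$ of $x^*$. Suppose we have a point within $\sigma_l>\nu\kappa$ of $x^*$.

Put $\mu=\nu4^{-l}/16$ and form $\psi_\mu$ by replacing each $\ff_i$ in $\psi$ with $M_{\mu\ff_i}$. Then $0\le\psi-\psi_\mu\le\mu(5G)^2/2$. By $1/\nu$-strong convexity, the minimizer $x_\mu$ of $\psi_\mu$ is within $5G\sqrt{\mu\nu}=\sigma_l/4$ of $x^*$. Apply \eqref{eq:agd} to $\psi_\mu$ with $L'=2/\mu$ and $m=100\cdot2^l$. The bracket is at most $2\sigma_l$, so
\[
\|x_m-x_\mu\|\le 2\sigma_l\sqrt{8\nu/\mu}\,/(m+1)\le\sigma_l/4 .
\]
Hence $x_m$ is within $\sigma_{l+1}$ of $x^*$. Each step takes one average, and the values of $m$ sum to $O(G/\kappa)$.
\end{proof}

To make a gradient small we take proximal steps of decreasing length, in the spirit of recursive regularization \cite{az}. Put $\lambda_j=40G\,2^{-j}/(\alpha\rho)$. Let $J\ge1$ be the first index with $\lambda_J\le1/(L+\alpha)$, and put $\kappa=\rho/(8\sqrt J)$. Since $L/\alpha\le5p(G/\ep)^2$, we have $J=O(\log(2pG/\ep))$. The protocol starts at $x_0=d^{(k-1)}$. For $j=1,\dots,J$ it computes $x_j$ within $\lambda_j\kappa$ of $x_j^*:=\prox_{\lambda_j\Psi_k}(x_{j-1})$, and it returns $x_J$.

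\begin{proposition}\label{prop:grad}
Suppose that $\|b^{(k-1)}-e^{(k-1)}\|\le5G$ and that the local evaluations are as accurate as Proposition~\ref{prop:prox} requires. Then the protocol uses $O(GJ^{3/2}/\rho)$ averages, and $\|\nabla\Psi_k(x_J)\|\le\rho$.
\end{proposition}
\begin{proof}
Completing the square shows that $x_j^*=\prox_{\nu\ff}(y)$ for a known $y$, with $\nu=(\alpha+1/\lambda_j)^{-1}\le\lambda_j$. Proposition~\ref{prop:prox} therefore gives the cost $O(JG/\kappa)$.

Put $v_j=\nabla\Psi_k(x_j^*)=(x_{j-1}-x_j^*)/\lambda_j$. Since $\|\nabla\Psi_k(x_0)\|\le10G$, the minimizer of $\Psi_k$ is within $10G/\alpha$ of $x_0$. A proximal step is no longer than the distance to the minimizer, so $\|v_1\|\le\rho/2$. Next,
\[
x_{j+1}^*-x_j^*=(x_j-x_j^*)-\lambda_{j+1}v_{j+1}.
\]
Monotonicity of $\nabla\Psi_k$ gives $\langle v_{j+1}-v_j,v_{j+1}\rangle\le2\kappa\|v_{j+1}-v_j\|$. With $t=\|v_{j+1}-v_j\|$, this reads
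\[
\|v_{j+1}\|^2-\|v_j\|^2\le4\kappa t-t^2\le4\kappa^2 .
\]
Thus $\|v_J\|^2\le5\rho^2/16$, and $\|\nabla\Psi_k(x_J)\|\le\|v_J\|+(L+\alpha)\lambda_J\kappa\le\rho$.
\end{proof}

\section{Convergence Analysis For \dcf}\label{sec:conv}
The next lemma shows that the residuals enter the error of an epoch only through their squares.

\begin{lemma}\label{lem:regret}
Suppose that all estimates in an epoch have their prescribed accuracy. Then $\|d^{(k)}\|\le2R$ for all $k$, and for every $u$ with $\|u\|\le R$,
\begin{align}\label{eq:regret}
\textstyle\frac1I\sum_{k=1}^I\langle\nabla\overline F(d^{(k)}),d^{(k)}-u\rangle\le R\ep/4 .
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:fb}, $e^{(k)}$ is within $\zeta\le\rho$ of $\nabla\Psi_k(d^{(k)})$. By induction, Proposition~\ref{prop:grad} applies at every step and $\|e^{(k)}\|\le2\rho$. If $\|d^{(k-1)}\|\le2R<\|d^{(k)}\|$, the component of $\nabla\Psi_k(d^{(k)})$ along $d^{(k)}$ is at least $4G-G-(H+\zeta)-2\rho>\rho$. This contradicts \eqref{eq:step}, so $\|d^{(k)}\|\le2R$.

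Let $\Theta=\sg+\frac\alpha2\|\cdot\|^2$ and
\[
\mathcal B(u,d)=\Theta(u)-\Theta(d)-\langle\nabla\Theta(d),u-d\rangle\ge\tfrac\alpha2\|u-d\|^2 .
\]
By \eqref{eq:fb}, $\nabla(\ff-\sg)(d^{(k)})$ is within $2\zeta$ of
\[
\big[\nabla\Theta(d^{(k-1)})-\nabla\Theta(d^{(k)})\big]+\big[e^{(k)}-e^{(k-1)}\big].
\]
Take the inner product of each bracket with $d^{(k)}-u$ and sum over $k$. By the three-point identity, the first bracket gives
\[
\textstyle\mathcal B(u,0)-\mathcal B(u,d^{(I)})-\sum_k\mathcal B(d^{(k)},d^{(k-1)}).
\]
By summation by parts, the second gives
\[
\textstyle\langle e^{(I)},d^{(I)}-u\rangle-\sum_k\langle e^{(k-1)},d^{(k)}-d^{(k-1)}\rangle .
\]
Young's inequality bounds their total by $\mathcal B(u,0)+\frac1{2\alpha}\sum_{k=1}^I\|e^{(k)}\|^2$. Here $\mathcal B(u,0)\le\frac52HR$. Moreover $\langle\nabla\chi(d),d-u\rangle\ge\chi(d)-\chi(u)\ge0$. The left side of \eqref{eq:regret} is therefore at most
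\[
\frac{5HR}{2I}+\frac{2\rho^2}\alpha+6\zeta R\le\Big(\frac1{16}+\frac1{32}+\frac6{100}\Big)R\ep,
\]
which is less than $R\ep/4$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\ep\le\min\{H,\Delta/\delta\}$. There is a $(T,Q)$-algorithm that returns a $(\delta,\ep)$-stationary point with probability at least $0.9$ on every instance satisfying Assumption~\ref{ass}, where
\[
T=O\big(\D\,\mathcal N(\log^{3/2}(2pG/\ep))\big)
\]
and $Q$ is polynomial in $n$, $G/\ep$, $\Delta/(\delta\ep)$ and $\log p$.
\end{theorem}
\begin{proof}
Assume first that all estimates are accurate. Put $\bar\xi=\frac1I\sum_k\nabla\overline F(d^{(k)})$. By Lemmas~\ref{lem:surr} and~\ref{lem:regret}, $\bar\xi\in\partial_\delta F(x)$ and
\[
\textstyle\frac1I\sum_k\big(\widehat F(x+d^{(k)})-\widehat F(x)\big)\le R\ep/4-R\|\bar\xi\| .
\]
Each $\xi^{(k)}$ is within $2\zeta$ of $\nabla\overline F(d^{(k)})$. If the test in Algorithm~\ref{alg} succeeds, then $\|\bar\xi\|\le0.92\ep$ and $x$ is $(\delta,\ep)$-stationary. Otherwise $\|\bar\xi\|\ge0.88\ep$, and the best $d^{(k)}$ decreases $\widehat F$ by at least $0.63R\ep$. The selected step loses at most $8\zeta R$ of this, so it gains at least $R\ep/2=\delta\ep/8$. By Lemma~\ref{lem:surr}, the test fails at most $8\Delta/(\delta\ep)+4$ times. Each epoch uses
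\[
O(IGJ^{3/2}/\rho)=O(G\sqrt H\ep^{-3/2}J^{3/2})
\]
averages. This gives the first term of the minimum in \eqref{eq:N}.

If the second term is smaller, take $I=\lceil(15G/\ep)^2\rceil$ and $d^{(1)}=0$, and let $d^{(k+1)}$ be the projection of $d^{(k)}-R\xi^{(k)}/(3G\sqrt I)$ onto the ball of radius $R$. The regret bound of projected gradient descent makes the left side of \eqref{eq:regret} at most $3GR/\sqrt I+4\zeta R\le R\ep/4$. The same argument then recovers the rate of \cite{zhang,cmo}.

It remains to produce the estimates. The mean of $s$ samples estimates $\nabla\ff_i$ or $\nabla\overline g_i$ with mean square error at most $25G^2/s$. For $\nabla M_{\mu\ff_i}(y)=(y-\prox_{\mu\ff_i}(y))/\mu$, run stochastic gradient descent on $\ff_i+\frac1{2\mu}\|\cdot-y\|^2$ from $y$, with steps $\mu,\mu/2,\mu/3,\dots$. The iterates stay within $5G\mu$ of $y$, so the stochastic gradients have norm at most $10G$. By \cite[Lemma~1]{rss}, the $s$th iterate has mean square distance at most $4(10G)^2\mu^2/s$ from the minimizer.

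Thus every estimate has mean square error at most $400G^2/s$, conditionally on the past. The number of estimates and the ratios $G/\zeta$ and $G/\kappa$ are polynomial in the stated quantities. By Markov's inequality and a union bound, a polynomial $s$ makes all estimates accurate with probability at least $0.9$.
\end{proof}

\section{Lower Bound For Distributed DC Algorithms}\label{sec:lower}
The hard instance is a chain of coordinates whose links belong alternately to two groups of agents, as in \cite{as,ws,scaman}. It is divided into phases of length $K$, as in \cite{kornowski,lipan}. What is new is the way an unfinished phase creates a slope. Its coordinates must fall from a level $\Gamma$ to a much smaller level $\gamma$. If they fall quickly, a convex penalty decreases when the whole phase is raised. If they fall slowly, many of them lie in $(\gamma,\Gamma)$, and a DC term decreases in the same direction. Balancing the two cases allows $K$ of order $G\sqrt H\ep^{-3/2}\log(\Gamma/\gamma)$. The dimension limits $\Gamma/\gamma$, because a random guess must stay below the smallest threshold.

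The auxiliary symbols of Sections~\ref{sec:method} and~\ref{sec:conv} are not used below, and we reuse their letters.

\subsection{Construction of the Hard Instance}
Fix positive integers $P,K$ and reals $A\ge B\ge\sqrt P$ with $K\le A^2/16$. Put $N=PK$ and
\begin{gather*}
\lambda=\frac{\sqrt K}A\le\frac14,\qquad M=\Big\lceil\frac{2K}B\Big\rceil,\qquad\Gamma=\frac1{1000AN},\\
\gamma=\frac{\Gamma e^{-6\lambda\sqrt M}}{4M},\qquad\beta=\frac{\Gamma\gamma}4 .
\end{gather*}
The variable is $w=(z,q)\in\Rr^N\times\Rr^P$. Phase $s\in\{1,\dots,P\}$ has the indices $J_s=\{(s-1)K+1,\dots,sK\}$. Its last coordinate is $y_s=z_{sK}$, and $y_0:=5$. For $j\in J_s$, the predecessor $z_j^-$ equals $\Gamma y_{s-1}$ if $j$ is the first index of $J_s$, and $z_{j-1}$ otherwise.

For a parity $c\in\{0,1\}$, define the convex penalty
\begin{align}\label{eq:pi}
\pi_s^c=\max_{\substack{a\ge0\\ \|a\|\le1}}\ \sum_{\substack{j\in J_s\\ j\equiv c\ (2)}}a_j\big[(1-\lambda a_j)z_j^--z_j-2\gamma\big],
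\end{align}
where $a$ is indexed by the $j$ in the sum. Note that $\pi_s^c\ge0$. Put $\pi^c_{P+1}=0$, $Y_s=\sum_{1\le l<s}(y_l-1)_+$ and
\[
W^c=\max_{1\le s\le P+1}(A\pi_s^c+Y_s)-Y_{P+1}.
\]
The next term rewards an increase of $y_s$ once $y_s$ or a later coordinate has left a small neighborhood of zero. With $\omega_s=\max_{j>sK}(|z_j|-\beta)_+$ and $\omega_P=0$, let $E=\sum_{s=1}^PE_s$, where
\[
E_s=(\Gamma\omega_s-\beta-y_s)_+-(y_s-\beta)_++(y_s-7)_+ .
\]
To reward coordinates in $(\gamma,\Gamma)$, define $v,\bar v\in\Rr^P$ by
\[
v_s=\sum_{j\in J_s}\frac{(z_j-\gamma)_+}{\sqrt K},\qquad\bar v_s=\sum_{j\in J_s}\frac{(z_j-\Gamma)_+}{\sqrt K}.
\]
Both are $1$-Lipschitz in $z$, and $\|v-\bar v\|\le\sqrt N\Gamma$. The function $h(\sigma)=\sqrt{1+\|\sigma_+\|^2}$ on $\Rr^P$ is convex and coordinatewise nondecreasing, and both $h$ and $\nabla h$ are $1$-Lipschitz. Put
\[
V=B\,[h(q+\bar v)-h(q+v)].
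\]
The variable $q$ selects the phase on which $V$ acts, and the last term steers this selection. With $b_s=(y_s-3)_+-(y_s-4)_+$ and $\eta_s=9(b_{s-1}-b_s)$, let $S=\frac1{100}\|q+v-\eta\|$. The unscaled objective is
\begin{align*}
\Phi=W^0+W^1+E+V+S .
\end{align*}
Let $\Pi_kw$ denote $w$ with $z_{k+1},\dots,z_N$ set to zero.

\begin{lemma}\label{lem:dc}(DC decomposition)
We have $\Phi(0)\le1$, $\Phi\ge-8P$ and $\Phi=\frac12(\phi^0+\phi^1)-\psi$, where:\\
1. $\phi^0,\phi^1$ are convex and $11A$-Lipschitz, and $\psi$ is convex and $5B$-Lipschitz.\\
2. For $\varphi\in\{\phi^0,\phi^1,\psi\}$ and $\xi\in\partial\varphi(w)$, we have $|\varphi(w)-\langle\xi,w\rangle|\le\Lambda:=60A^2$.\\
3. If $k\ge0$ has parity $c$ and $|z_j|\le\beta$ for all $j>k$, then $\phi^c(w)=\phi^c(\Pi_kw)$ and $\psi(w)=\psi(\Pi_kw)$.
\end{lemma}
\begin{proof}
Everywhere $W^c,S\ge0$, $E\ge-7P$ and $V\ge-10^{-3}$. At the origin $W^c\le5A\Gamma$, $E=V=0$ and $S=0.09$. This gives the bounds on $\Phi$.

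Write $q+v-\eta=X-X'$, with the convex coordinates
\begin{align*}
X_s&=q_s+v_s+9(y_s-3)_++9(y_{s-1}-4)_+,\\
X'_s&=9(y_s-4)_++9(y_{s-1}-3)_+,
\end{align*}
and put $Z=\frac1{100}\sum_s(X_s+X'_s)$. As a function of $(X,X')$, $S+Z$ is convex and coordinatewise nondecreasing. Hence it is convex in $w$. The required convex functions are
\begin{align*}
\phi^c&=2\max_s(A\pi_s^c+Y_s)+Bh(q+\bar v)+S+Z\\
&\quad+\textstyle\sum_s\big[(\Gamma\omega_s-\beta-y_s)_++(y_s-7)_+\big],\\
\psi&=\textstyle2Y_{P+1}+Bh(q+v)+Z+\sum_s(y_s-\beta)_+ .
\end{align*}
The functions $\pi_s^c$, $Y_s$, $S$ and $Z$ have Lipschitz constants at most $2$, $\sqrt P$, $0.2$ and $0.38\sqrt P$. The compositions with $h$ have constant at most $\sqrt2$. The two sums over $s$ have constants at most $2\sqrt P+P\Gamma$ and $\sqrt P$. Adding these proves claim 1.

Set to zero the constant $y_0$, the offset $2\gamma$ in \eqref{eq:pi}, every additive constant inside a positive part, and the $1$ in $h$. This makes $\varphi$ positively homogeneous, and changes it by at most $12P+B+1\le20A^2$. Claim 2 then follows from the subgradient inequalities
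\[
2\varphi(w)-\varphi(2w)\le\varphi(w)-\langle\xi,w\rangle\le\varphi(0).
\]

For claim 3, an index $j$ of parity $c$ satisfies $j\le k$ or $j\ge k+2$. In the first case, its bracket in \eqref{eq:pi} involves no coordinate beyond $k$. In the second, $|z_j|,|z_j^-|\le\beta<\gamma$, so the bracket is negative and $a_j=0$ is optimal. If $sK>k$, then $\omega_s=0$ and $(\Gamma\omega_s-\beta-y_s)_+=0$. Every other occurrence of a $z_j$ with $j>k$ is in a positive part that vanishes for $|z_j|\le\beta$.
\end{proof}

\begin{lemma}\label{lem:slope}(Common descent direction)
Let $w^\circ$ satisfy $y_P^\circ<2$. There is a unit vector $u$ such that $\langle\xi,u\rangle\le-1/200$ whenever $\|w-w^\circ\|<1$ and $\xi\in\partial\Phi(w)$.
\end{lemma}
\begin{proof}
The Clarke subdifferential is the convex hull of the limits of gradients taken outside any given null set \cite[Thm.~2.5.1]{clarke}. So it suffices to treat points $w$ at which the finitely many functions and positive parts defined above are all differentiable. There, $\nabla W^c$ equals the gradient of any active piece
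\begin{align}\label{eq:piece}
\textstyle A\sum_ja_j[(1-\lambda a_j)z_j^--z_j-2\gamma]-\sum_{i=l}^P(y_i-1)_+ ,
\end{align}
where $l$ attains the maximum in $W^c$ and $a$ is a fixed maximizer for $\pi_l^c$.

Write $D_u$ for the derivative along $u$. Let $\ee_s$ be the unit vector of the coordinate $y_s$. Let $\one_s$ be the unit vector with entries $K^{-1/2}$ on $J_s$. For $u\in\{\ee_s,\one_s\}$ we have the following bounds.

(a) $D_uW^c\le A\Gamma$. Indeed, the last sum in \eqref{eq:piece} does not decrease. The first term has derivative at most $A\Gamma$ if $l=s+1$, and at most $0$ otherwise. If $l=s$ and $u=\one_s$, its derivative is at most $-A\lambda\|a\|^2/\sqrt K=-\|a\|^2$.

(b) $D_uE\le P\Gamma$, since $D_uE_l\le\Gamma$ for $l<s$ and $D_uE_l\le0$ for $l\ge s$. Moreover, $D_{\ee_s}E_s\le-1$ if $y_s<7$ and
\begin{align}\label{eq:trig}
y_s>\beta\quad\text{or}\quad|z_j|\ge\gamma\ \text{ for some }j>sK .
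\end{align}
This is clear for $y_s>\beta$. For $y_s\le\beta$ it follows from $\Gamma\omega_s\ge\Gamma(\gamma-\beta)>2\beta$.

(c) Let $h_s\ge0$ be the $s$th partial derivative of $h$. Since $0\le D_u\bar v_s\le D_uv_s\le1$,
\begin{align}\label{eq:V}
D_uV\le B\sqrt N\Gamma-Bh_s(q+v)\,D_u(v_s-\bar v_s)\le B\sqrt N\Gamma .
\end{align}

(d) $D_uS\le(1+9\sqrt2)/100<0.14$.

Each of $A\Gamma$, $P\Gamma$ and $B\sqrt N\Gamma$ is at most $10^{-3}$. So the bounds (a)--(d) add up to $D_u\Phi\le0.15$. We now distinguish three cases, which depend only on $w^\circ$.

\emph{Case 1: $y_s^\circ\le5$ and $y_l^\circ\ge2$ for some $1\le s\le l\le P$.} Throughout the ball $y_s<6$ and $y_l>1$, so \eqref{eq:trig} holds. Hence $D_{\ee_s}\Phi\le-0.85$.

If Case 1 fails, let $\tau\ge1$ be the first index with $y_\tau^\circ\le5$. Throughout the ball, $y_s>4$ for $s<\tau$ and $y_s<3$ for $s\ge\tau$. Therefore $\eta$ is constant there, with $\eta_\tau=9$ and all other entries zero. Put $\sigma=q+v$. In the ball, $\|\sigma-\sigma^\circ\|<\sqrt2$.

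\emph{Case 2: Case 1 fails and $\|\sigma^\circ-\eta\|\ge3$.} Let $u$ move only $q$, in the unit direction of $\eta-\sigma^\circ$. The cosine of the angle between $\sigma-\eta$ and $\sigma^\circ-\eta$ is at least $\sqrt7/3>0.88$. Only $S$ and $V$ depend on $q$, and $\|\nabla_qV\|\le B\sqrt N\Gamma$. So $D_u\Phi\le-0.0088+0.001<-1/200$.

\emph{Case 3: Case 1 fails and $\|\sigma^\circ-\eta\|<3$.} Take $u'=\ee_{\tau-1}+\one_\tau+\ee_\tau$, with $\ee_0=0$. We show that at every $w$, one of the bounds (a)--(c) improves by $1$ for one of these three directions. Then $D_{u'}\Phi\le0.45-1$ and $\|u'\|\le3$, so $u=u'/\|u'\|$ works.

If \eqref{eq:trig} holds for $s=\tau$, bound (b) improves along $\ee_\tau$. So assume that $y_\tau\le\beta$ and $|z_j|<\gamma$ for all $j>\tau K$. Then $\pi_l^c=0$ and $Y_l=Y_\tau$ for $l>\tau$. Hence the maximum in $W^c$ is attained at some $l\le\tau$. If it is attained at some $l<\tau$ for one parity, then \eqref{eq:piece} contains $-(y_{\tau-1}-1)_+$, and (a) improves along $\ee_{\tau-1}$.

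Otherwise $l=\tau$ is active for both parities. Choose maximizers $a^0,a^1$ in \eqref{eq:pi}. If one of them has norm $1$, then (a) improves along $\one_\tau$.

It remains to treat $\|a^0\|,\|a^1\|<1$. Merge the two into a vector $a$ indexed by $J_\tau$, with $\|a\|<\sqrt2$. Any single $a_j$ can be increased feasibly, so optimality gives
\begin{align}\label{eq:decay}
z_j\ge(1-2\lambda a_j)z_j^--2\gamma\qquad\text{for all }j\in J_\tau .
\end{align}
Let $j_0$ be the last index in $J_\tau$ with $z_{j_0}^-\ge\Gamma$. It exists because $y_{\tau-1}>4$. We iterate \eqref{eq:decay}, using $1-t\ge e^{-2t}$ on $[0,\frac12]$ and the Cauchy--Schwarz inequality. For $j\in J_\tau$ with $j_0\le j<j_0+M$, this gives
\[
z_j\ge\Gamma e^{-4\lambda\sqrt{2M}}-2\gamma M\ge2\gamma M>\gamma .
\]
Since $z_{\tau K}\le\beta<\gamma$, it follows that $j_0+M\le\tau K$. By the choice of $j_0$, these $M$ coordinates also satisfy $z_j=z_{j+1}^-<\Gamma$. Hence $D_{\one_\tau}(v_\tau-\bar v_\tau)\ge M/K\ge2/B$.

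Finally, $\|\sigma-\eta\|<4.5$ gives $\sigma_\tau>4.5$ and $\|\sigma_+\|^2\le2\sigma_\tau^2$. So $h_\tau(\sigma)=\sigma_\tau/h(\sigma)\ge\frac12$. By \eqref{eq:V}, bound (c) improves along $\one_\tau$.
\end{proof}

\subsection{Embedding and Number of Rounds}
We hide the coordinates by a random rotation, as in \cite{ws,carmon}. To allow queries of any norm we use the bounded map of \cite{carmon}, together with a perspective factor that preserves convexity. Let $U\in\Rr^{p\times(N+P)}$ have operator norm at most $1$. Put $\varrho=1200\Lambda$ and
\begin{gather*}
t(x)=\sqrt{1+\|x\|^2/\varrho^2},\qquad w(x)=U^\top x/t(x),\\
\phi_U^c=t\cdot(\phi^c\circ w+2\Lambda),\qquad\psi_U=t\cdot(\psi\circ w+\Lambda),\\
\Phi_U=\tfrac12(\phi_U^0+\phi_U^1)-\psi_U=t\cdot(\Phi\circ w+\Lambda).
\end{gather*}
The map $x\mapsto x/t(x)$ is $1$-Lipschitz with values of norm below $\varrho$, and $\|\nabla t\|\le1/\varrho$.

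\begin{lemma}\label{lem:embed}
The functions $\phi_U^c$ and $\psi_U$ are convex, with Lipschitz constants $12A$ and $6B$. The function $\Phi_U$ is level-bounded, and $\Phi_U(0)-\min\Phi_U\le9P$. If $U$ has orthonormal columns and $w(x)$ has $y_P<2$, then every element of $\partial_{1/2}\Phi_U(x)$ has norm at least $1/400$.
\end{lemma}
\begin{proof}
For $\varphi\in\{\phi^0,\phi^1,\psi\}$ and $\Lambda'\in\{\Lambda,2\Lambda\}$, the perspective $(w',t)\mapsto t[\varphi(w'/t)+\Lambda']$ is convex on $t>0$. With $w=w'/t$ and $\xi\in\partial\varphi(w)$, it has the subgradient $(\xi,\varphi(w)-\langle\xi,w\rangle+\Lambda')$. By Lemma~\ref{lem:dc}, the last entry lies in $[0,3\Lambda]$. Substituting $w'=U^\top x$ and the convex function $t(x)$ therefore preserves convexity. It adds at most $3\Lambda/\varrho=1/400$ to the Lipschitz constant.

Next, $\Phi_U\ge(\Lambda-8P)t$, where $\Lambda>8P$, and $\Phi_U(0)\le\Lambda+1$. This gives level-boundedness and the gap.

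Let $\|x'-x\|\le\frac12$ and $w=w(x')$. By the chain rule, each element of $\partial\Phi_U(x')$ has the form
\[
U\xi+\big(\Phi(w)+\Lambda-\langle\xi,w\rangle\big)\nabla t(x'),\qquad\xi\in\partial\Phi(w).
\]
Since $\partial\Phi\subseteq\frac12(\partial\phi^0+\partial\phi^1)-\partial\psi$, the second term has norm at most $1/400$. Let $u$ be given by Lemma~\ref{lem:slope} at $w(x)$. All these vectors, and hence their convex combinations, have inner product at most $-1/400$ with the unit vector $Uu$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $H\le G$, and
\[
\ep\le10^{-5}\min\Big\{\frac\Delta\delta,\frac{H^2\delta}\Delta\Big\},\quad p\ge\Big(\frac G\ep\Big)^{60}\log^2(nQ).
\]
Suppose that a $(T,Q)$-algorithm returns a $(\delta,\ep)$-stationary point with probability at least $1/2$ on every instance that satisfies Assumption~\ref{ass} and has level-bounded $F$. Then
\[
T=\Omega\big(\D_0\,\mathcal N(\log p)\big).
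\]
\end{theorem}
\begin{proof}
Choose
\begin{gather*}
A=\frac G{12000\ep},\quad B=\frac H{12000\ep},\quad P=\Big\lfloor\frac\Delta{9000\delta\ep}\Big\rfloor,\\
K=\Big\lfloor\min\Big\{\frac{A\sqrt B\log p}{40},\frac{A^2}{16}\Big\}\Big\rfloor .
\end{gather*}
The hypothesis implies $\ep\le10^{-5}H$, $A\ge B\ge8$, $2\le P\le B^2$ and $K\ge1$. So the construction applies, and $N-1=\Omega(\mathcal N(\log p))$. We suppose that $T<(N-1)\D_0$ and derive a contradiction.

Take $\V_0,\V_1$ from Definition~\ref{def:graph}. Draw $U$ uniformly among matrices with orthonormal columns, independently of the seed. Let $u_j$ be the column that corresponds to $z_j$. For $i\in\V_c$, put $C_c=500\,n\delta\ep/|\V_c|$ and
\[
f_i(x)=C_c\,\phi_U^c\Big(\frac x{2\delta}\Big),\qquad g_i(x)=C_c\,\psi_U\Big(\frac x{2\delta}\Big).
\]
All other agents have $f_i=g_i=0$. Then $F(x)=1000\delta\ep\,\Phi_U(x/(2\delta))$ and $C_c/(2\delta)\le1000\ep$. By Lemma~\ref{lem:embed}, Assumption~\ref{ass} holds and $F$ is level-bounded. Write $z_j(x)$ for the coordinate $z_j$ of $w(x/(2\delta))$. The same lemma shows that $x$ is not $(\delta,\ep)$-stationary if $z_N(x)<2$.

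We compare the algorithm with an auxiliary run that uses the same seed. Let $U_k$ be $U$ with $u_{k+1},\dots,u_N$ replaced by zero. A call made by an agent of $\V_c$ in period $m$ has \emph{level} $k$, where $k$ is whichever of $\lfloor m/\D_0\rfloor$ and $\lfloor m/\D_0\rfloor+1$ has parity $c$. In the auxiliary run, a call of level $k$ is answered using the functions built from $U_k$. All levels are at most $N-1$, and we assign level $N-1$ to the output.

In this run, the answer to a call of level $k$ is determined by the seed and $U_k$. Indeed, the call occurs before period $(k+1)\D_0$. Until then, answers of higher level are given only to the other group, and only from period $k\D_0$ on. They need at least $\D_0$ rounds to influence the caller. Likewise, the output is determined by the seed and $U_{N-1}$.

Let $x^+$ be the point returned by a call of level $k$, or the output if $k=N-1$, and let $j>k$. Given the seed and $U_k$, the column $u_j$ is uniform on the unit sphere of a subspace of dimension $p'\ge p-N-P\ge p/2$. Its inner product with a fixed unit vector is at least $s$ in absolute value with probability at most $2e^{-p's^2/2}$ \cite[Lemma~2.2]{ball}. Hence
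\begin{align}\label{eq:tail}
\Pr\big[|z_j(x^+)|\ge\beta\big]\le2\exp\big(-p\beta^2/(4\varrho^2)\big).
\end{align}
The choice of $K$ gives
\[
6\lambda\sqrt M\le6\lambda+\frac{6\sqrt2K}{A\sqrt B}\le\frac32+\frac14\log p .
\]
With $M\le A^2$, $N\le A^4$ and $\varrho=72000A^2$, we obtain
\[
\beta/\varrho\ge10^{-13}A^{-14}p^{-1/4}\ge2(\ep/G)^{14}p^{-1/4}.
\]
So \eqref{eq:tail} is at most $2(nQ)^{-(G/\ep)^2}$. Index the calls by agent, period and position within the period. There are at most $n^2QN$ of them, since $T+1\le Nn$. As $N\le(G/\ep)^4$ and $G/\ep\ge10^5$, a union bound shows that, with probability at least $3/4$, all these points satisfy $|z_j(x^+)|<\beta$ for every $j$ above their level.

On this event, claim 3 of Lemma~\ref{lem:dc} shows that the true function and the one used to answer a call agree in a neighborhood of $x^+$. By convexity, $x^+$ is also the true proximal point, with the same value and subdifferential. By induction over the calls, the true run coincides with the auxiliary run. Its output has $z_N<\beta$ and is not $(\delta,\ep)$-stationary. Therefore some fixed $U$ makes the algorithm fail with probability at least $3/4$, a contradiction.
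\end{proof}

To obtain the single-tolerance statement of the introduction, fix the graph and $G,H,\Delta$, let $\delta=\ep\to0$, and take $Q$ from Theorem~\ref{thm:upper}. Apply Theorem~\ref{thm:lower} with the gap $\min\{\Delta,10^{-5}H^2\}$. For $p=\lceil\ep^{-61}\rceil$, the optimal number of rounds has order between $\ep^{-7/2}\log(1/\ep)$ and $\ep^{-7/2}\log^{3/2}(1/\ep)$. For $\log p\ge\ep^{-1/2}$, it has order $\ep^{-4}$.

\section{Conclusion}\label{sec:concl}
We studied the number of rounds needed to find a Goldstein stationary point when each local objective is a difference of Lipschitz convex functions. The \dcf{} algorithm attains the rate $G\sqrt H\Delta\,\delta^{-1}\ep^{-5/2}$ up to network and logarithmic factors. For small $\ep$ and large dimension, no algorithm with local proximal oracles improves this rate, and a logarithm of the dimension is necessary until the rate reaches that of general Lipschitz objectives.

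A factor $\sqrt{\log p}$ remains between the bounds, as does the ratio $\D/\D_0$ on general graphs. The lower bound does not cover small dimensions, and its exponent $60$ was not optimized. For gaps $\Delta$ larger than $H^2\delta/\ep$ we have not shown that the linear dependence on $\Delta$ is necessary; \cite{kornowski} has a similar restriction. It is also open whether the faster rate can be attained with only $O(\delta^{-1}\ep^{-3})$ local gradients.

\end{document}
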